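# A Short Proof of the Complexity Classification of Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldsmith, Lusena and Mundhenk classified the problem of deciding whether a finite-horizon Markov decision process has a policy with positive expected reward. Their bounds range from NL to EXPSPACE. We derive the classification from three algorithms and three constructions, each given once for both flat and succinct inputs. The accompanying nonapproximability results take a few lines. Three of the original upper bounds, all for stationary policies under full observation, need correction: we show that one holds only if P = NP and the other two only if EXP = NEXP, and we determine the exact complexity in these cases. Every other bound in the classification is proved at its original strength or better.

**Topics:** complexity classes, planning under uncertainty.

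## 1 Introduction

In a Markov decision process (MDP), an agent repeatedly looks at a system and acts on it. Each action earns a reward and moves the system randomly to a new state. The difficulty of acting well depends on what the agent sees, what it remembers, and how the system is described. Goldsmith, Lusena and Mundhenk [5] asked whether positive expected reward is attainable, and studied this question for

- full, partial or no observation,
- stationary (s), time-dependent (t) or history-dependent (h) policies,
- nonnegative (+) or unrestricted (±) rewards,
- three formats: tables with horizon $|\mathcal S|$ (*flat*), circuits with horizon $|\mathcal S|$ (*long*), and circuits with horizon $\lceil\log|\mathcal S|\rceil$ (*short*), where $\mathcal S$ is the state set.

Their main result is a table with 25 rows of complexity bounds and four rows of nonapproximability results. It builds on Papadimitriou and Tsitsiklis [12] and on Burago et al. [3]. The proofs reduce separately from reachability, Hamiltonian circuit, circuit value, satisfiability and quantified formulas. Most succinct cases are obtained by asserting that a flat proof carries over. The later papers [8, 9] extend this work. They also refine some entries using classes such as PL and $\mathrm{NP}^{\mathrm{PP}}$, which we do not pursue.

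Our proof saves work in three ways. First, every construction starts from a machine or its Cook–Levin formula and is computed locally. One correctness argument therefore serves all formats, with no transfer theorem and no list of succinct complete problems. Second, we let the agent name a true literal of a clause. Testing a clause then takes two steps, and this one test replaces the transition tables of [5, Theorems 3.10, 4.16 and 5.1]. Third, one recursion gives all space bounds for unrestricted rewards.

Most ingredients have precedents. The three constructions are a *configuration graph*, a *clause test* and a *hidden clause*. The first is a machine version of the circuit reduction in [12]; alternating machines are used similarly in planning [14]. The second keeps truth values consistent by using variables as observations, as in [5, 7]. The third is due to [12]. The large penalties come from [5], the locality of the Cook–Levin formula underlies [13], and the counter-free argument for Theorem 5.1 is essentially in [8].

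**Main Theorem.** *The policy existence problems have the following complexities. A single class denotes completeness, and $\mathcal C\,..\,\mathcal D$ means $\mathcal C$-hard and in $\mathcal D$.*

| reward | observation, policy | flat | long | short | theorem | theorems of [5] |
|---|---|---|---|---|---|---|
| + | all but the next row | NL | PSPACE | NP | 3.1 | 3.1–3.9, 3.12–3.14 |
| + | partial, s | NP | NEXP | NP | 3.2 | 3.10, 3.11, 3.13 |
| ± | none, s | NL .. P | PSPACE .. EXP | NP .. PSPACE\* | 4.3 | 4.1, 4.2, 4.5 |
| ± | none, t/h | NP | NEXP | NP .. PSPACE\* | 4.5 | 4.3–4.5 |
| ± | full, t/h | P | EXP | PSPACE\* (always in EXP) | 4.6 | 4.6–4.9 |
| ± | full, s | NP† | NEXP† | NEXP† | 4.7 | 4.6–4.8 |
| ± | partial, s/t | NP | NEXP | NEXP | 4.8 | 4.10, 4.11, 4.13, 4.14, 4.16, 4.17 |
| ± | partial, h | PSPACE | EXPSPACE | PSPACE\* | 4.9 | 4.12, 4.15, 4.18 |

*As in [5], upper bounds marked \* assume numbers of $\lceil\log|\mathcal S|\rceil$ bits.*

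*Moreover, let $0<\varepsilon<1$. Unless* P = NP, *optimal policies are not $\varepsilon$-approximable in the flat stationary partially-observable case or in any short case, for either kind of reward (Theorems 5.1 and 5.2).*

The entries marked † correct [5], which places these problems in P, EXP and EXP. Those upper bounds rest on the optimality of stationary policies, which fails for finite horizons. By Theorem 4.7, the first is equivalent to P = NP and the other two to EXP = NEXP. For the flat problem we know of no earlier lower bound beyond P-hardness (see [8]). These three entries are the only ones we put forward as new.

Section 2 fixes notation and tools. Sections 3 and 4 treat the two kinds of reward, and Section 5 treats approximation.

## 2 Definitions and Preliminaries

Besides textbook facts such as NPSPACE = PSPACE [11], the proof uses only the alternation theorems of [4]. Alternating logarithmic space is P, and alternating polynomial space is EXP. Alternating polynomial time is PSPACE, and alternating exponential time is EXPSPACE. Here "exponential" means $2^{n^{O(1)}}$.

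### 2.1 Markov Decision Processes

An MDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, and an initial state $s_0$. In state $s$ the agent observes $o(s)$. Action $a$ pays $r(s,a)$ and leads to $s'$ with probability $t(s,a,s')$. These probabilities sum to 1, or else are all 0, in which case the run stops and keeps its rewards.

The MDP is *fully observable* if $o(s)=s$, and *unobservable* if $o$ is constant. *Partial observation* allows any $o$. A *sink* is a state that is never left and pays 0. Rewards not mentioned in a construction are 0.

### 2.2 Policies and Performances

With horizon $H$, actions are taken at times $0,\dots,H-1$. A *stationary* policy determines the action from the current observation. A *time-dependent* policy may also use the time, and a *history-dependent* policy may use the whole sequence of observations so far. The *performance* of a policy is its expected total reward. We write $\mathrm{val}_s,\mathrm{val}_t,\mathrm{val}_h$ for the best performances of the three types.

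### 2.3 Decision problems

The problem for policy type $\alpha$ is to decide whether $\mathrm{val}_\alpha>0$, given a well-formed MDP of the specified kind. We assume $|\mathcal A|,|\mathcal O|\le|\mathcal S|$. Probabilities are binary fractions and rewards are integers, each of $b$ bits. Normally $b=|\mathcal S|$, and *low precision* means $b=\lceil\log|\mathcal S|\rceil$.

A flat instance lists $o,t,r$ in tables. A *succinct* (long or short) instance gives circuits that compute $o$ and any requested bit of $t$ and $r$. In particular, $\log|\mathcal S|$ is at most the input length. Hardness refers to logspace reductions for flat problems and to polynomial-time reductions for succinct ones.

### 2.4 Local reductions

Let $x$ be an input of length $n$. The *scale* $N\ge n$ is polynomial in $n$ when we build a flat instance, and exponential when we build a succinct one. A function of $x$ and of $O(\log N)$ further bits is *local* if it is computable in space $O(\log N)$ and time $n^{O(1)}$.

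An MDP is *local* if its states have $O(\log N)$-bit names, it has at most three actions, and $o$ and the bits of $t$ and $r$ are local.

**Lemma 2.1** *Let a local MDP have numbers of at most $T\le N^{O(1)}$ bits. After adding unreachable states, a reduction can output it as a flat or long instance, according to the scale, with an even horizon $H\ge T$. If $T\le n^{O(1)}$, it can also be output as a short low-precision instance with such a horizon.*

**Proof** Pad the names to an even length $\lambda$ and turn unused names into sinks, keeping the type of observation. For flat and long instances take $\lambda=O(\log N)$ with $2^\lambda\ge T$. For short ones take a polynomial $\lambda\ge T$. At polynomial scale, a loop over all arguments prints the tables in logarithmic space. For succinct instances, convert the polynomial-time algorithms for $o,t,r$, with $x$ fixed, into circuits. ∎

We attach a resource bound to each format. The *machines of a format* then accept the following classes.

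| | flat | long | short |
|---|---|---|---|
| resource | logarithmic space | polynomial space | polynomial time |
| nondeterministic | NL | PSPACE | NP |
| alternating | P | EXP | PSPACE |

For a suitable scale, configurations have $O(\log N)$ bits. We assume that each nonhalting configuration has two successors, possibly equal. They are local functions of the configuration. Adding a clock makes all computations halt in fewer than $\tau\le N^{O(1)}$ steps, with $\tau$ polynomial in the short format.

**Lemma 2.2 (Cook–Levin)** *Let $L$ be accepted in alternating time $N$. There are formulas*
$$\Phi_x=Q_1y_1\cdots Q_my_m\,(C_1\wedge\dots\wedge C_m),$$
*with three literals per clause and $m\le N^{O(1)}$ a power of two, such that $\Phi_x$ is true iff $x\in L$. The maps $i\mapsto Q_i$ and $j\mapsto C_j$ are local. For a nondeterministic machine, all quantifiers are existential.*

**Proof** For each step, in order, quantify one existential and one universal choice bit, omitting the latter for a nondeterministic machine. Given $x$ and these bits, a deterministic one-tape machine simulates the chosen computation in time $N^{O(1)}$, using at each step the bit of the appropriate kind. Quantify the bits of its computation table existentially, after the choice bits.

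Require that the top row holds $x$ and the choice bits, that each later cell follows from the three above it, and that a designated final cell signals acceptance. Each condition on a cell involves constantly many bits. It therefore becomes constantly many 3-clauses, using auxiliary existential variables quantified last.

Number these variables and clauses by row, column and a bounded index. To find the literals of a clause, it suffices to do simple arithmetic on its coordinates and read at most one symbol of $x$. Finally, pad with unused variables and tautologous clauses. ∎

Thus existential formulas $\Phi_x$ capture NP at polynomial scale and NEXP at exponential scale. General ones capture PSPACE and EXPSPACE.

In every MDP built in Sections 3 and 4, a state is a configuration or a tuple of boundedly many indices. A move consults one successor function, or one clause and one quantifier. All numbers are 0 or signed powers of two. Hence all these MDPs are local, and we only specify the bound $T$ for Lemma 2.1.

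## 3 MDPs with nonnegative rewards

A *paying path* is a sequence $\sigma_0,a_0,\dots,\sigma_k,a_k$ with $\sigma_0=s_0$ and $k<H$, such that $t(\sigma_i,a_i,\sigma_{i+1})>0$ for all $i<k$ and $r(\sigma_k,a_k)>0$. When no reward is negative, a policy has positive performance iff it agrees with a paying path.

Every path agrees with some time-dependent policy. It agrees with a stationary policy iff equal observations on it are followed by equal actions.

### 3.1 Fully-observable and unobservable MDPs

**Theorem 3.1** *With nonnegative rewards and full or no observation, the flat, long and short problems are complete for* NL, PSPACE *and* NP, *for every policy type. The same holds under partial observation for time-dependent and history-dependent policies.*

**Proof** Guess a paying path step by step, storing only the current step and a counter. To certify that a number is positive, guess the position of a 1-bit. Stationarity needs attention in two cases. Without observation, use the same action throughout. With full observation nothing need be checked, since a shortest paying path repeats no state. This algorithm is a nondeterministic machine of the given format.

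Conversely, take any such machine. Let the states be its configurations, starting from the initial one. There is one action, and a fair coin selects the successor. Halting configurations are never left, and accepting ones pay 1. With $T=\tau$, a paying path exists iff the machine accepts. Since there is only one policy, the policy type and the observations are irrelevant. ∎

### 3.2 Partially-observable MDPs

Let $\Phi_x$ be existential. The *clause test* for $C_j$ has two steps.

1. In state $C_j$, which is observed as itself, the action $k\in\{0,1,2\}$ selects a literal of the clause and leads to state $(j,k)$.
2. In state $(j,k)$, the agent observes only the variable of that literal. Its action is read as a truth value, with 0 false and the other actions true. The test is *passed* if this value makes the literal true.

On these states, a stationary policy amounts to a truth assignment together with one selected literal per clause. So some stationary policy passes all $m$ tests iff $\Phi_x$ is true.

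**Theorem 3.2** *With nonnegative rewards, partial observation and stationary policies, the flat, long and short problems are complete for* NP, NEXP *and* NP.

**Proof** Guess an entire paying path and check that equal observations get equal actions. This takes time polynomial in $H$ and the input length.

Short hardness follows from Theorem 3.1. For the other formats, run the $m$ tests one after another. A test that is not passed leads to a sink. Passing the last test pays 1 and leads to the sink. Take $T=2m$. ∎

## 4 MDPs with unrestricted rewards

The upper bounds in this section come from two standard dynamic programs, one over states and one over histories.

**Lemma 4.1** *For flat instances, a given stationary or time-dependent policy can be evaluated in polynomial time. Under full observation, $\mathrm{val}_t=\mathrm{val}_h$, and this value is computable in polynomial time. For succinct instances the same holds with exponential time.*

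**Proof** Expand a succinct instance into tables. Put $V_H=0$ and
$$V_i(s)=r(s,a)+\sum_{s'}t(s,a,s')\,V_{i+1}(s'),$$
where $a$ is the policy's action in $s$ at time $i$. The performance is $V_0(s_0)$, and all numbers have $O(Hb)$ bits.

Under full observation, maximize the right side over $a$ instead. By backward induction, $V_i(s)$ bounds the expected remaining reward of every policy after every history that reaches $s$ at time $i$. The maximizing actions form a time-dependent policy attaining this bound. ∎

By guessing a policy and evaluating it, *every stationary or time-dependent problem is in* NP *if flat, and in* NEXP *if succinct.*

**Lemma 4.2** *The value $\mathrm{val}_h$ is computable in space polynomial in $H$, $b$ and the input length. This is polynomial space for flat and for short low-precision instances, and exponential space for long ones.*

**Proof** For a sequence $w=\omega_0a_0\cdots\omega_ia_i$ of observations and actions with $i<H$, let
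$$R(w)=\sum r(\sigma_i,a_i)\prod_{k<i}t(\sigma_k,a_k,\sigma_{k+1}),$$
summed over the state sequences with $\sigma_0=s_0$ and $o(\sigma_k)=\omega_k$ for all $k\le i$. The performance of a policy is the sum of $R(w)$ over the sequences $w$ that agree with it.

A policy chooses its actions independently after different observation sequences. Hence $\mathrm{val}_h$ is the value at the empty sequence of
$$W(w)=\sum_{\omega\in\mathcal O}\ \max_{a\in\mathcal A}\,\bigl(R(w\omega a)+W(w\omega a)\bigr),$$
where $W(w)=0$ once $w$ contains $H$ actions. Evaluate this recursion depth first, computing $R$ by running through the state sequences. The depth is $H$, and all numbers have $O(H(b+\log|\mathcal S|))$ bits. ∎

All reductions in this section use the same reward scheme. A fresh initial state $s_0$ pays 1. The other rewards of a run total $-K$ if the run *fails*, and 0 otherwise. The performance is therefore $1-K\Pr[\text{failure}]$. We choose $K$ so that every possible run has probability at least $1/K$. Then
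$$\text{a policy has positive performance iff it never fails.}\tag{1}$$

### 4.1 Unobservable MDPs

**Theorem 4.3** *For stationary policies without observation, the flat problem is* NL*-hard and in* P, *and the long problem is* PSPACE*-hard and in* EXP. *The short low-precision problem is* NP*-hard and in* PSPACE.

**Proof** A policy is a single action. Try each one, applying Lemma 4.1 or 4.2 to the MDP restricted to that action. Hardness follows from Theorem 3.1. ∎

We state the hidden-clause construction of [12] for arbitrary quantifiers, so that it also serves in Section 4.3.

**Lemma 4.4** *From $\Phi_x$ one obtains a flat or long instance, according to the scale, with $\mathrm{val}_h>0$ iff $\Phi_x$ is true. It is unobservable if $\Phi_x$ is existential.*

**Proof** The first move secretly picks a uniformly random clause $C_j$. The next $m$ moves assign $y_1,\dots,y_m$. An existential variable is set by the agent's action, 0 or 1. A universal variable is set by a fair coin, which the agent then sees. A last move leads to a sink, and it fails if $C_j$ is unsatisfied.

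Apart from $s_0$ and the sink, the states are tuples $(j,i,c,f)$. Here $i$ counts the variables assigned, $c$ is the coin just tossed (0 if there was none), and the bit $f$ records whether $C_j$ is already satisfied. The observation is $c$, while $s_0$ and the sink show 0. Without universal variables, every observation can be taken to be 0. Take $K=m2^m$ and $T=2m+2$.

The observations reveal the coins and nothing about $j$. So history-dependent policies correspond to the strategies that set each existential variable as a function of the earlier universal ones. Every combination of a clause and a coin sequence is possible. Thus a policy never fails iff its strategy satisfies all clauses for all values of the universal variables. Apply (1). ∎

**Theorem 4.5** *For time-dependent or history-dependent policies without observation, the flat and long problems are complete for* NP *and* NEXP. *The short low-precision problem is* NP*-hard and in* PSPACE.

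**Proof** A history reveals only the time, so the two policy types coincide. Lemmas 4.1 and 4.2 give the upper bounds. Lemma 4.4 gives flat and long hardness, and Theorem 3.1 gives short hardness. ∎

### 4.2 Fully-observable MDPs

**Theorem 4.6** *For time-dependent or history-dependent policies under full observation, the flat and long problems are complete for* P *and* EXP. *The short problem is* PSPACE*-hard and in* EXP, *and it is* PSPACE*-complete at low precision.*

**Proof** The upper bounds are Lemmas 4.1 and 4.2.

For hardness, use the configuration graph again, now of an alternating machine of the format. From $s_0$ move to the initial configuration. The agent selects the successor of an existential configuration, and a fair coin selects that of a universal one. A halting configuration leads to a sink, and this move fails if the configuration rejects. Take $K=2^\tau$ and $T=\tau+2$.

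If the machine accepts, the agent can stay among the configurations from which it accepts, and so never fail. Otherwise, against any policy, some sequence of coins keeps the run among the configurations from which the machine does not accept. That run fails. Apply (1). ∎

For stationary policies we adapt the clause test. That test hides the sign of the selected literal, which seems impossible under full observation. But a stationary policy cannot see the time, so the sign can be hidden in the parity of the time. We use telescoping rewards, as in reward shaping [10], to charge for the state occupied at time exactly $H$. Objectives of this kind also appear in [2].

**Theorem 4.7** *For stationary policies under full observation, the flat problem is* NP*-complete, and the long and short problems are* NEXP*-complete.*

**Proof** Membership follows from Lemma 4.1.

Let $\Phi_x$ be existential. The states are $s_0$, the clauses, the literals, and two states $z_0,z_1$. The moves are as follows.

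- From $s_0$, go to a uniformly random clause.
- From a clause, go to the literal that the agent selects from it.
- From $\neg y_i$, go to $y_i$.
- From $y_i$, go to $z_v$, where $v\in\{0,1\}$ is the truth value of the action.
- From $z_v$, go to $z_{1-v}$.

Each move into $z_1$ pays $-m$, and each move out of $z_1$ pays $m$. These rewards total $-m$ if the state at time $H$ is $z_1$, and 0 otherwise. Call the former event failure, so that (1) applies with $K=m$. Take $T=\log m+4$. This is polynomial in $n$ at both scales, so Lemma 2.1 gives all three formats, with an even horizon $H\ge4$.

A stationary policy again amounts to an assignment and one selected literal per clause. Suppose it gives $y_i$ the value $v$. A run through a literal of $y_i$ proceeds as follows.

| time 2 | time 3 | times $4,6,\dots,H$ | fails iff |
|---|---|---|---|
| $y_i$ | $z_v$ | $z_{1-v}$ | $v=0$ |
| $\neg y_i$ | $y_i$ | $z_v$ | $v=1$ |

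So a run fails exactly when the selected literal is false. Hence some stationary policy never fails iff $\Phi_x$ is true. ∎

### 4.3 Partially-observable MDPs

**Theorem 4.8** *For stationary or time-dependent policies under partial observation, the flat problem is* NP*-complete, and the long and short problems are* NEXP*-complete.*

**Proof** Membership follows from Lemma 4.1.

For hardness, move from $s_0$ to one uniformly random clause test from Section 3.2, and then to a sink. The run fails if the test is not passed. Take $K=m$ and $T=\log m+4$. Clauses are observed only at time 1 and variables only at time 2, so time dependence gives the agent no extra power. By (1), positive performance is attainable iff $\Phi_x$ is true. ∎

**Theorem 4.9** *For history-dependent policies under partial observation, the flat, long and short low-precision problems are complete for* PSPACE, EXPSPACE *and* PSPACE.

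**Proof** Lemma 4.2 gives membership. Lemma 4.4 gives flat and long hardness, and Theorem 4.6 gives short hardness. ∎

## 5 Nonapproximability

Fix $0<\varepsilon<1$. An *$\varepsilon$-approximation* is a polynomial-time algorithm that, whenever $\mathrm{val}_\alpha>0$, returns a policy of type $\alpha$ with performance greater than $(1-\varepsilon)\mathrm{val}_\alpha$. For succinct instances we allow any description of the policy from which its first action can be computed in polynomial time. Both lower bounds below use only that the returned performance is positive.

**Theorem 5.1** *With either kind of reward, optimal stationary policies for flat partially-observable MDPs are $\varepsilon$-approximable iff* P = NP.

**Proof** Run the approximation and evaluate its output by Lemma 4.1. This decides the NP-complete problem of Theorem 3.2.

Conversely, it is an NP question whether a partly specified stationary policy extends to one with performance at least a given number. If P = NP, binary search finds $\mathrm{val}_s$, which has $O(Hb)$ bits. Fixing one action at a time then gives an optimal policy. ∎

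**Theorem 5.2** *For any types of policy, observation and reward, an $\varepsilon$-approximation for short instances, even of low precision, implies* P = NP.

**Proof** As in [6], we read the answer from a single action. Given a Boolean formula $\psi$ in $k\ge2$ variables, let $\mathcal S=\mathcal A=\{0,1\}^k$. Every action $a$ leads from $s_0$ to a sink and pays $\psi(a)\in\{0,1\}$. If $\psi$ is satisfiable, the first action of the returned policy must satisfy it. Checking that action decides satisfiability. ∎

This completes the proof of the Main Theorem.

**Remark.** Theorem 5.2 is the implication claimed in the abstract and table of [5]. Theorem 5.3 and Corollary 5.4 of [5] are worded as equivalences. We do not prove their converse direction, because it would imply P ≠ NP.

To see this, let $L\in\mathrm{NEXP}$ and $\delta>0$. By [1], some probabilistic polynomial-time oracle machine accepts each $x\in L$ with probability 1 for some oracle, and each $x\notin L$ with probability at most $\delta$ for every oracle. Take configurations as states, queries as observations and answers as actions, and pay 1 once upon acceptance. This is a short MDP whose stationary policies act as oracles.

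Add an initial option to quit for a dyadic reward $q$, where $q$ and $\delta$ are chosen with $\delta/(1-\varepsilon)<q<1-\varepsilon$, and scale the rewards to integers. An $\varepsilon$-approximate policy quits iff $x\notin L$. Since P ≠ NEXP, no $\varepsilon$-approximation exists for this type. So P = NP can imply its existence only if P ≠ NP.
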